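# Continuous updating, deceptiveness and minimal change methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaifman and Vasudevan object to updating by minimum relative information (infomin) because it is deceptive: an agent can foresee that some event will lose probability if her beliefs change at all. We ask which methods avoid a worse defect, *strong deceptiveness*, in which some expected value falls under both answers to a yes/no question. We assume that the sample space is finite with at least three points, that constraints are finite systems of linear inequalities, and that for a given prior the updated probability is a Hausdorff-continuous function of the total constraint. Under these assumptions, a method avoids strong deceptiveness if and only if it is obstinate, that is, unmoved by any further constraint that its output already satisfies. It is immune to finite Dutch books of called-off bets if and only if it minimizes a fixed function. On strictly positive probabilities, the continuous minimizing methods are also exactly the continuous limits of conditionalization on higher order probabilities. Finally, among continuous methods defined for all finite spaces and strictly positive priors, infomin is the only one that extends Jeffrey conditionalization, preserves the independence of separately constrained experiments, and never lowers the probability of an event under both answers to a question.

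**Keywords** Updating probabilities · Deceptiveness · Minimal change · Obstinacy · Dutch books · Higher order probabilities

## 1 Introduction

Let Ω be a set with n elements. Write Δ for the simplex of probabilities over Ω, and Δ₊ for the set of strictly positive ones. The agent's admissible probabilities form a set S, which may be either Δ or Δ₊. A *constraint* is a non-empty compact convex polytope C ⊆ S. When S = Δ, the constraints include all satisfiable conditions of the following kinds:

(i) P(Aᵢ) = λᵢ for the cells Aᵢ of a partition;

(ii) E(X) = λ for a random variable X;

(iii) P(A ∩ B) = λP(A), the linear form of a conditional-probability constraint;

(iv) any of these with a margin of error, or with ≤ or ≥ in place of =, and any finite conjunction of them.

Fix a prior Pr. An *updating method* assigns to each constraint C a probability U(C) = U(Pr; C) in C. This is the probability the agent adopts when C is all that she has learned. We call U a *minimal change method* if there is a function D: S → ℝ such that U(C) is the unique minimizer of D on C, for every C. For strictly positive Pr, infomin is the method given by

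$$D(p)=\sum_{\omega} p(\omega)\log\frac{p(\omega)}{Pr(\omega)}.$$

Why should a rational agent minimize anything? The classical derivations of infomin largely assume an answer. Shore and Johnson (1980) suppose that some functional is minimized, and ask which one. Paris and Vencovská (1990) and Csiszár (1991) postulate the characteristic property of minimization, which the former call *obstinacy*: the choice from a constraint remains the choice from any smaller constraint containing it. A Bayesian with a higher order probability will ordinarily deny this. News that excludes some hypotheses about the chances can shift her estimate without excluding the estimate itself.

The critics of infomin start from coherence over time. Friedman and Shimony (1971) showed that, for certain expected-value constraints, infomin agrees with higher order conditionalization only if the agent is already certain of what she will be told. Related conflicts were found by van Fraassen (1981), Seidenfeld (1986), and Grünwald and Halpern (2003). Gaifman and Vasudevan (2012) freed the objection from higher order probabilities. They call a method *deceptive*, for a family of constraints, if there is an event A such that each constraint in the family either leaves the prior unchanged or lowers the probability of A. They show that infomin is often deceptive, and argue that a rational method cannot be.

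The purpose of this paper is to show that, for continuous methods, the critics' kind of requirement implies the defenders' assumption. Suppose the agent knows C and asks whether E(X) is at least t or at most t. Her total constraint will then be one of

$$C^+=\{p\in C:E_p(X)\ge t\},\qquad C^-=\{p\in C:E_p(X)\le t\}.$$

If both are non-empty we call this pair a *question* about C.

**Definition 1.1** U is *strongly deceptive* if there are a constraint C, a question C⁺, C⁻ about it, and a random variable Y whose expected value is strictly smaller under both U(C⁺) and U(C⁻) than under U(C).

Assume that n ≥ 3 and that U is continuous in the Hausdorff metric. We prove the following.

- U avoids strong deceptiveness if and only if it is obstinate (Theorem 3.1).
- U is immune to finite Dutch books if and only if it is a minimal change method (Theorem 4.1).
- Every higher order probability that yields U exactly is degenerate (Theorem 5.1). When S = Δ₊, U is a limit of higher order conditionalizations if and only if it is a minimal change method (Theorem 5.2).

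None of these results assumes symmetry, differentiability or any particular functional form. In Sect. 6 we add two familiar conditions, agreement with Jeffrey conditionalization and preservation of independence, and obtain a characterization of infomin in which neither minimization nor obstinacy is assumed.

Minimal change has also been characterized by behavioural axioms, on a domain that includes finite non-convex constraints (Dominiak et al. 2025), and particular divergences by invariance axioms (Trésor et al. 2026). The work closest in form to Theorem 3.1 concerns rules on finite collections whose value on a union is an average of their values on the parts (Billot et al. 2005; Hamze Bajgiran and Owhadi 2021; see also Kalai and Megiddo 1980). Hamze Bajgiran and Owhadi show that, under a richness condition, such rules combine a ranking with a weighting, and that continuity on a convex space eliminates the ranking. For convex constraints we find the reverse: continuity eliminates the weighting.

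Section 2 explains the assumptions, and Sect. 7 considers the bearing of the results on the case against infomin. The two geometric lemmas behind Theorem 3.1 are proved in the appendices.

## 2 Strong deceptiveness and continuity

Consider an agent, Cora, who knows that the proportions in an urn satisfy C and who is about to receive the answer to a question. If her method is strongly deceptive at this question, she can name a gamble that she will value less in a minute, whatever she hears. She will buy it now and sell it back at a loss. Against ordinary deceptiveness she might plead that she is sure her beliefs will not change. That plea is unavailable here. Anyone who accepts the argument of Gaifman and Vasudevan should therefore reject strongly deceptive methods.

Once inequalities are admitted, the strong notion is also the one that discriminates between methods. Suppose that S = Δ and that U(C) = Pr whenever Pr ∈ C. For 0 < t < Pr(A), the answer P(A) ≥ t changes nothing and the answer P(A) ≤ t lowers the probability of A. Every such method is thus deceptive in the original sense.

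The functions p ↦ E_p(Y) are exactly the affine functions on Δ, and a point outside a closed segment can be strictly separated from it. Hence U avoids strong deceptiveness if and only if, for every question,

$$U(C)\in[\,U(C^-),\,U(C^+)\,].\tag{2.1}$$

Here [x, y] is the closed segment from x to y. No weights are specified in (2.1), and no relation between the weights for different questions is assumed. Note that all three updates are computed from the same prior and the total constraint.

**Definition 2.1** U is *continuous* if U(C_k) → U(C) whenever constraints C_k converge to a constraint C in the Hausdorff metric.

This is the continuity principle of Paris (1994), applied to polytopes. It says that reports which allow nearly the same probabilities lead to nearly the same beliefs. It holds whenever U minimizes a continuous function, since any limit of the points U(C_k) then minimizes that function on C. In particular it holds for infomin. Allowing S = Δ₊ accommodates divergences that are infinite on the boundary, such as inverse relative entropy.

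The principle is stronger than continuity along a single family of constraints, and it has real content. Consider the method that chooses the centre of mass of C, which amounts to conditionalizing a uniform higher order probability (see Jaeger 1998). Let the atoms be B, A∖B and Ω∖A, and let 0 < λ < 1. The constraint P(B) = λP(A) is the limit, as ε → 0, of both

$$|P(B)-\lambda P(A)|\le\varepsilon P(A)\qquad\text{and}\qquad |P(B)-\lambda P(A)|\le\varepsilon .$$

The first set is a thin triangle, whose centre of mass has P(A) = 2/3. The second is a thin strip, and gives P(A) → 1/2. This is the Borel paradox, whose relevance to the Judy Benjamin problem was noted by Grove and Halpern (1997). Continuity requires that the shape of a vanishing error should not matter.

We shall repeatedly use one elementary fact. If compact convex sets K_k converge to K, affine functions h_k converge to h, and h > t somewhere on K, then

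$$K_k\cap\{h_k\ge t\}\to K\cap\{h\ge t\}.\tag{2.2}$$

Indeed, limits of points of the sets on the left lie in the set on the right. Conversely, the points of K where h > t are such limits, and by convexity they are dense in K ∩ {h ≥ t}.

## 3 Obstinacy

**Definition 3.1** U is *obstinate* if U(C′) = U(C) for all constraints such that U(C) ∈ C′ ⊆ C.

**Theorem 3.1** *Let n ≥ 3. A continuous updating method avoids strong deceptiveness if and only if it is obstinate.*

Thus, if U(C) always lies on the segment in (2.1), it always lies at an endpoint. The proof has two ingredients. The first treats one-dimensional constraints.

**Lemma 3.2** *Let n ≥ 3, and let U be continuous and satisfy (2.1). If [a, b] ⊆ S and c ∈ [a, b], then U([a, b]) equals U([a, c]) or U([c, b]).*

The proof is in Appendix A. The idea is to thicken the segment into a thin rectangle. If the lemma failed, we could whittle the rectangle down towards its lower edge by cuts that barely move the chosen point, even relative to the rectangle's thickness. We could equally whittle it towards its upper edge, and the chosen point cannot be near both.

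The second ingredient reduces arbitrary constraints to segments. A *division* of C is a finite collection of constraints obtained from {C} by repeatedly replacing a member with the two answers to a question about it. By induction, (2.1) implies that U(C) lies in the convex hull of the points U(K), as K ranges over any division of C.

**Lemma 3.3** *Let U be continuous and satisfy (2.1). For every constraint C and affine function h there are divisions 𝒟₁, 𝒟₂, … of C such that:*

*(a) h(U(K)) = h(U(C)) for every N and every K ∈ 𝒟_N;*

*(b) if K_N ∈ 𝒟_N, then every Hausdorff limit of a subsequence of (K_N) is a segment or a point.*

The proof, in Appendix B, adapts the bisection technique of Payne and Weinberger (1960) and Lovász and Simonovits (1993). They bisect integrals. Here there is no measure, and (2.1) takes the place of additivity.

*Proof of Theorem 3.1* An obstinate method satisfies (2.1), because U(C) belongs to C⁺ or to C⁻.

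Conversely, assume (2.1). Fix C, an affine function h and a number t < c, where c = h(U(C)). Write K⁺ for K ∩ {h ≥ t}. We first show that

$$U(C^+)=U(C).\tag{3.1}$$

Take the divisions of Lemma 3.3. For K ∈ 𝒟_N the set K⁺ contains U(K), so it is non-empty. The cuts that produce 𝒟_N therefore divide C⁺ into the sets K⁺. Consequently

$$|h(U(C^+))-c|\le\max_{K\in\mathcal D_N}|h(U(K^+))-c|.$$

Let K_N attain the maximum. By the Blaschke selection theorem we may pass to a subsequence converging to some I ⊆ C, which is a segment or a point. By continuity, h(U(I)) = c > t. Hence K_N⁺ → I⁺ by (2.2).

Moreover U(I⁺) = U(I). This is trivial if I⁺ = I. Otherwise it follows from Lemma 3.2, since U(I) does not belong to I ∩ {h ≤ t}. Thus h(U(K_N⁺)) → c, and so h(U(C⁺)) = c.

If C⁻ = C ∩ {h ≤ t} is empty, (3.1) is trivial. Otherwise (2.1) gives U(C) = (1 − θ)U(C⁺) + θU(C⁻) for some θ ∈ [0, 1]. Applying h yields c ≤ (1 − θ)c + θt, so θ = 0. This proves (3.1).

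Now let U(C) ∈ C′ ⊆ C. Write C′ as the intersection of C with finitely many half-spaces {hᵢ ≥ tᵢ}, and let C′_ε be obtained by replacing each tᵢ with tᵢ − ε. Successive applications of (3.1) give U(C′_ε) = U(C). As ε decreases to 0, these compact sets decrease to C′. Continuity gives U(C′) = U(C). ∎

Neither hypothesis can be dropped. For n = 2, choosing the midpoint of each interval is continuous and satisfies (2.1), but is not obstinate. For n ≥ 3, the centre of mass satisfies (2.1) but is neither continuous nor obstinate. The theorem shows that its discontinuity cannot be repaired: for n ≥ 3, every continuous method that chooses the midpoint of each segment is strongly deceptive.

## 4 Dutch books and minimal change

Gaifman and Vasudevan observe that an updating method can be read synchronically, as fixing the prices of called-off bets. We apply this reading to several constraints at once. Cora will buy Y at the price E_{U(C)}(Y), the purchase being called off unless the true probability p satisfies C. If p is later disclosed, she adopts it and will sell Y for E_p(Y). Her gain is an affine function of p that vanishes at U(C).

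**Definition 4.1** A *bet* is a pair (C, g), where C is a constraint and g is affine with g(U(C)) = 0. Finitely many bets (C₁, g₁), …, (C_k, g_k), k ≥ 1, form a *Dutch book* if

$$G(p)=\sum_{i=1}^k 1_{C_i}(p)\,g_i(p)<0\qquad\text{for all }p\in C_1\cup\dots\cup C_k .$$

The book is *uniform* if G ≤ −η on this union for some η > 0. U is *coherent* if there is no Dutch book against it.

In a Dutch book Cora loses unless all the bets are called off. The exclusion of uniform books is the usual coherence condition for conditional expectations in the tradition of de Finetti (1974); see Regazzini (1985). For continuous methods with S = Δ₊ and n ≥ 3, we shall see that the two conditions coincide.

**Theorem 4.1** *Let n ≥ 3. A continuous updating method is coherent if and only if it is a minimal change method. The function D can then be chosen with values in [0, 1] and strictly quasi-convex. If S = Δ₊, it can also be chosen lower semicontinuous.*

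We begin by turning strong deceptiveness into a Dutch book. Some care is needed because the two answers overlap.

**Lemma 4.2** *If U is continuous and strongly deceptive, there is a uniform Dutch book against it. Its constraints can be chosen full-dimensional, with one of them containing the rest.*

*Proof* Suppose that an affine function g falls under both answers C ∩ {h ≥ t} and C ∩ {h ≤ t}. Neither answer equals C, so t lies strictly between the extreme values of h on C. Replace C by (1 − ε)C + εK, where K is a full-dimensional constraint and ε is small. By (2.2) and continuity, g still falls under both answers. So we may assume that C is full-dimensional, and also that g(U(C)) = 0.

For the same reason, there are η > 0 and an interval of thresholds around t for which both answers are full-dimensional and both updates give g a value at most −2η. Choose N distinct thresholds in this interval, with answers C_j⁺ and C_j⁻. Take the bet (C, g) together with the 2N bets

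$$\Big(C_j^{\pm},\ \tfrac1N\big(g(U(C_j^{\pm}))-g\big)\Big).$$

Given p ∈ C, select for each j one answer containing p. The selected bets and (C, g) together pay at most −2η. Since p lies on at most one of the N parallel hyperplanes, at most one further bet is in force, and it pays at most (2/N) max_C |g|. For large N, therefore, G ≤ −η on C. ∎

For distinct x, y ∈ S, write x ≻ y, and say that x *beats* y, if U([x, y]) = x. This relation is asymmetric. Let ≻* be its transitive closure.

**Lemma 4.3** *Let U be continuous and obstinate.*

*(a) U(C) beats every other point of C, and is the only point of C that does so.*

*(b) If z = U([a, b]), v ∈ [a, b], u ∈ [z, v] and u ≠ v, then u ≻ v.*

*(c) Let x ≻ y, u ∈ (x, y) and v ∈ (u, y]. Let F be the smallest face of Δ containing x and y. Then u′ ≻ v′ for all u′, v′ ∈ F sufficiently close to u, v respectively.*

*Proof* Part (a) follows from obstinacy and asymmetry.

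For (b), the map w ↦ U([w, v]) sends [z, v] continuously into itself and fixes both endpoints. Hence U([w, v]) = u for some w. Then u ∈ [u, v] ⊆ [w, v], and obstinacy gives u ≻ v.

For (c), choose w ∈ (x, u), and write w = u + ρ(u − v) with ρ > 0. By (b), U([w, v]) = w. The point w is in the relative interior of F. So if u′, v′ ∈ F are close to u, v, the point w′ = u′ + ρ(u′ − v′) lies in F ∩ S and is close to w. By continuity, U([w′, v′]) is close to w, and therefore lies in [w′, u′]. Now (b) gives u′ ≻ v′. ∎

Part (c) provides the countable order-dense set needed for a numerical representation of the kind introduced by Debreu (1954).

**Lemma 4.4** *If U is continuous and obstinate and ≻ has no cycles, then U is a minimal change method, with D as described in Theorem 4.1.*

*Proof* Enumerate the points of S with rational coordinates as z₁, z₂, …, and put

$$D(y)=\sum_{j\,:\,z_j\succ^* y}2^{-j}.$$

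Suppose x ≻ y. Every term of D(x) occurs in D(y). Choose u ∈ (x, y) and v ∈ (u, y), so that x ≻ u. Apply Lemma 4.3(c) to the pairs u, v and v, y. Any rational point z_j of F close enough to v then satisfies x ≻ u ≻ z_j ≻ y. The term 2⁻ʲ occurs in D(y). It does not occur in D(x), since that would give a cycle. Thus D(x) < D(y), and by Lemma 4.3(a), U(C) is the unique minimizer of D on C.

By Lemma 4.3(b), every interior point of a segment beats one of its endpoints. Hence D is strictly quasi-convex.

Finally, let S = Δ₊. If x ≻ y and u ∈ (x, y), then x ≻ u ≻ y′ for all y′ near y. Each set {y : z_j ≻* y} is therefore open, and D is lower semicontinuous. ∎

*Proof of Theorem 4.1* Suppose that U minimizes D, and consider any finite system of bets. Among the points U(Cᵢ) choose one, x, at which D is least. If x ∈ Cᵢ, then x = U(Cᵢ), by uniqueness of the minimizer. So G(x) = 0, and the system is not a Dutch book.

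Conversely, let U be coherent. By Lemma 4.2 and Theorem 3.1 it is obstinate. Suppose x₁ ≻ x₂ ≻ ⋯ ≻ x_k ≻ x₁, with indices read cyclically. Let Cᵢ = [xᵢ, xᵢ₊₁], and let gᵢ be affine with gᵢ(xᵢ) = 0 and gᵢ(xᵢ₊₁) = −1. No bet ever gains. The i-th loses throughout Cᵢ except at xᵢ, where the preceding bet loses. This is a Dutch book. Hence there are no cycles, and Lemma 4.4 applies. ∎

If U(C) = Pr whenever Pr ∈ C, then Pr is the unique global minimizer of D. In that case D − D(Pr) is a measure of distance from the prior.

Obstinacy alone does not give minimization, as is known in choice theory (Peters and Wakker 1991). In the present setting, not even immunity to books of any fixed size suffices. The example uses a small rotation, a device familiar from the theory of cyclically monotone maps (Asplund 1970).

**Proposition 4.5** *Let n = 3. For every k there is a continuous obstinate method that admits no Dutch book of at most k bets, but is not a minimal change method.*

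*Proof* Identify the plane of Δ with ℝ², with the uniform probability as origin. Let R be the counterclockwise rotation by a right angle, and let 0 < ε < 1/k. Define U(C) to be the point x ∈ C such that

$$\langle x+\varepsilon Rx,\ y-x\rangle\ge0\quad\text{for all }y\in C.$$

This says that x is the nearest point of C to −εRx. The contraction principle gives existence and uniqueness. Obstinacy is immediate, and continuity follows from uniqueness by taking limits in the inequality.

Let x, y be successive vertices, counterclockwise, of a regular N-gon of small radius r about the origin. The inner product is then r²(cos φ − 1 + ε sin φ), where φ = 2π/N. For large N this is positive. So ≻ has a cycle, and U minimizes no function.

Now suppose there is a Dutch book of at most k bets. Since G(U(Cᵢ)) < 0, each U(Cᵢ) is beaten by some U(C_j). There is therefore a cycle y₁ ≻ ⋯ ≻ y_l ≻ y₁ with l ≤ k. Put dᵢ = yᵢ₊₁ − yᵢ. Since ∑dᵢ = 0,

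$$0\le\sum_i\langle y_i+\varepsilon Ry_i,d_i\rangle=-\tfrac12\sum_i|d_i|^2+\varepsilon\sum_{j<i}\langle Rd_j,d_i\rangle\le-\tfrac{1-\varepsilon k}{2}\sum_i|d_i|^2<0,$$

which is impossible. ∎

## 5 Higher order support

We first consider exact support. To avoid difficulties about null constraints and countable additivity, we take a very liberal notion. A *two-place higher order probability* assigns to every constraint C a finitely additive probability m(·|C) on the Borel subsets of C, such that

$$m(\Gamma|C)=m(\Gamma|C')\,m(C'|C)\qquad\text{whenever }\Gamma\subseteq C'\subseteq C .$$

It *yields* the method that assigns to C the mean of m(·|C).

**Theorem 5.1** *Let n ≥ 3. If a two-place higher order probability yields a continuous method U, then for every C, m(·|C) assigns probability 1 to every neighbourhood of U(C) in C.*

*Proof* If C′ ⊆ C, the gain of any bet (C′, g) has expectation m(C′|C)g(U(C′)) = 0 under m(·|C). There can thus be no book of the kind given by Lemma 4.2. By Theorem 3.1, U is obstinate.

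Let h be affine, let t < c = h(U(C)), and put C⁺ = C ∩ {h ≥ t}. Then U(C⁺) = U(C), and so

$$c\le c\,m(C^+|C)+t\,(1-m(C^+|C)).$$

Hence m(C⁺|C) = 1. Every neighbourhood of U(C) contains a finite intersection of such sets C⁺. ∎

The degeneracy that Friedman and Shimony found in infomin is therefore shared by every continuous method on this domain. Approximate support is a different matter. It is well known that infomin arises as a limit of conditionalization on frequencies (van Campenhout and Cover 1981; Csiszár 1984). We now determine all the continuous methods on Δ₊ that arise as limits of conditionalization.

**Definition 5.1** U is *supported in the limit* if there are countably additive Borel probabilities m₁, m₂, … on Δ such that, for every full-dimensional constraint C, m_N(C) > 0 for all large N and

$$b_N(C):=\frac1{m_N(C)}\int_C p\,dm_N(p)\longrightarrow U(C).$$

A continuous method is determined by its values on full-dimensional constraints.

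**Theorem 5.2** *Let n ≥ 3 and S = Δ₊. For a continuous updating method U the following are equivalent:*

*(i) U is a minimal change method;*

*(ii) U is coherent;*

*(iii) there is no uniform Dutch book against U;*

*(iv) U is supported in the limit.*

*Proof* Theorem 4.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is trivial.

Assume (i), and take D as in Theorem 4.1. Let m_N have density proportional to e^{−ND}. Fix a full-dimensional C and an open ball V around x = U(C). To prove (iv) it suffices to show that m_N(C∖V)/m_N(C) → 0, and we may suppose that C∖V is non-empty.

By lower semicontinuity, D attains its minimum over C∖V at some y, and x ≻ y. Choose u ∈ (x, y) and v ∈ (u, y). By Lemma 4.3, v ≻ y, and all points of some neighbourhood W of u beat v. Thus D < D(v) < D(y) on W. The set W ∩ C has positive volume, and

$$\frac{m_N(C\setminus V)}{m_N(C)}\le\frac{\operatorname{vol}(C)}{\operatorname{vol}(W\cap C)}\,e^{-N(D(y)-D(v))}\longrightarrow0 .$$

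It remains to derive (i) from each of (iii) and (iv). Both imply:

(∗) There is no uniform Dutch book whose constraints are all full-dimensional.

For (iii) this is trivial. Under (iv), let K be the union of the constraints in such a book. For large N we would have

$$-\eta\ \ge\ \frac1{m_N(K)}\int_K G\,dm_N=\sum_i\frac{m_N(C_i)}{m_N(K)}\,g_i(b_N(C_i)),$$

whereas the right side tends to 0.

Assume (∗). By Lemma 4.2 and Theorem 3.1, U is obstinate. By Lemma 4.4 we need only exclude a cycle x₁ ≻ ⋯ ≻ x_k ≻ x₁.

We first make such a cycle robust. Let vᵢ be the midpoint of [xᵢ, xᵢ₊₁]. By Lemma 4.3(c), vᵢ beats every point of an open neighbourhood Wᵢ₊₁ of xᵢ₊₁. Also xᵢ ≻ vᵢ. By continuity, there is a constraint containing [xᵢ, vᵢ] in its interior whose update xᵢ′ lies in Wᵢ and differs from vᵢ. Then xᵢ′ beats every point near vᵢ. So in the cyclic sequence x₁′, v₁, …, x_k′, v_k, each term beats a whole neighbourhood of the next.

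Rename this sequence a₁, …, a₂ₖ. Let Bᵢ be a constraint, containing aᵢ in its interior, all of whose points are beaten by aᵢ₋₁. Let Cᵢ be the convex hull of aᵢ and Bᵢ₊₁. By Lemma 4.3(b), aᵢ beats every other point of Cᵢ, so U(Cᵢ) = aᵢ. Since aᵢ ∉ Bᵢ₊₁, there is an affine gᵢ with gᵢ(aᵢ) = 0 and gᵢ ≤ −1 on Bᵢ₊₁.

The function gᵢ is negative on Cᵢ except at aᵢ. By compactness it is bounded away from 0 on Cᵢ∖Bᵢ. On Bᵢ, the bet (Cᵢ₋₁, gᵢ₋₁) loses at least 1. No bet ever gains. These bets therefore form a uniform Dutch book with full-dimensional constraints, contrary to (∗). ∎

The implication from (iv) to (i) is a converse to the conditional limit theorems. It assumes nothing about the form of the m_N. Whenever their updates converge to a continuous method, that method minimizes a function.

## 6 A characterization of infomin

A *general method* specifies U(Pr; C) for every non-empty finite Ω, every strictly positive prior Pr over Ω, and every constraint C in the full simplex. If C₁ and C₂ are constraints over Ω₁ and Ω₂, let C₁ ∗ C₂ be the set of probabilities over Ω₁ × Ω₂ whose marginals lie in C₁ and C₂. Consider four conditions.

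**Continuity (CON).** For each Ω and Pr, the method U(Pr; ·) is continuous.

**Non-deceptiveness (ND).** There is no question C⁺, C⁻ about a constraint C for which some *event* has strictly smaller probability under both U(Pr; C⁺) and U(Pr; C⁻) than under U(Pr; C).

**Jeffrey conditionalization (JC).** If {Aᵢ} is a partition, the update on the constraint P(Aᵢ) = λᵢ (for all i) is ∑λᵢ Pr(·|Aᵢ).

**Independence (IND).** U(Pr₁ ⊗ Pr₂; C₁ ∗ C₂) = U(Pr₁; C₁) ⊗ U(Pr₂; C₂).

The last is the system independence condition of Shore and Johnson (1980).

**Theorem 6.1** *Infomin is the only general method that satisfies (CON), (ND), (JC) and (IND).*

The main step is Theorem 3.1. The passage from obstinacy to entropy has close precedents in Paris and Vencovská (1990) and Csiszár (1991), and the use of repeated trials for this purpose goes back at least to Tikochinsky et al. (1984). We give a direct argument suited to these conditions.

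*Proof* Infomin is continuous and obstinate, so it satisfies (CON) and (ND). It satisfies (JC) by the chain rule for relative information. It satisfies (IND) because the information relative to a product prior is the sum of the relative informations of the marginals and the mutual information.

Now let U satisfy the four conditions. Suppose that the expected value of some Y falls under both answers to a question about C. After an increasing affine change and a small perturbation, we may assume that Y takes values in {0, 1/l, …, 1}. Let ν be uniform on {1, …, l}, and let A = {(ω, j) : j ≤ lY(ω)}. Then (p ⊗ ν)(A) = E_p(Y) for all p. The constraints C⁺ ∗ {ν} and C⁻ ∗ {ν} form a question about C ∗ {ν}. By (IND), with prior Pr ⊗ ν, the probability of A falls under both answers. This contradicts (ND). By Theorem 3.1, U is therefore obstinate on every space with at least three points.

By continuity it suffices to prove agreement with infomin when |Ω| ≥ 2 and C is full-dimensional. Let q = U(Pr; C) and r(ω) = q(ω)/Pr(ω), and suppose that q is not the infomin update. We claim that there are an integer vector k on Ω with sum 0, and a positive integer L, such that q + k/L ∈ C and

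$$\prod_\omega r(\omega)^{k^+(\omega)}<\prod_\omega r(\omega)^{k^-(\omega)}.\tag{6.1}$$

Here k⁺ and k⁻ are the positive and negative parts of k, and 0⁰ = 1.

If q has a zero, choose an interior point p of C such that p − q is rational, and write p − q = k/L. Then k is positive at every zero of q. So the left side of (6.1) is 0 and the right side is positive. If q is strictly positive, convexity shows that the relative information has a negative derivative at q in the direction of its minimizer over C. The interior points p of C with ∑(p(ω) − q(ω)) log r(ω) < 0 therefore form a non-empty open set. Choosing one with p − q = k/L rational again gives (6.1).

Fix ω₀ with q(ω₀) > 0, and an integer N ≥ max(2, L, ∑k⁺(ω)). Add the same non-negative integer to the ω₀-coordinates of k⁻ and k⁺, so as to obtain vectors a and b with sum N. Then b − a = k. Let T_a and T_b be the sets of sequences in Ω^N whose frequency counts are a and b. They are non-empty and disjoint.

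Take the product Pr^N as prior over Ω^N. Both Pr^N and q^N are constant on each of T_a and T_b. By (6.1), the ratio q^N/Pr^N is strictly smaller on T_b than on T_a.

We compare two constraints over Ω^N. The first, M, says that each of the N marginals lies in C. By (IND) its update is q^N. The second, J, says that T_a ∪ T_b, and each point outside it, has the probability that q^N gives it. By (JC), its update q′ has a constant ratio to Pr^N on T_a ∪ T_b. Thus q′ is obtained from q^N by removing some mass s, with 0 < s ≤ 1, uniformly from T_a and spreading it uniformly over T_b. Each marginal of q′ is

$$q+\frac sN(b-a)=q+\frac sN\,k,$$

which lies in C because s/N ≤ 1/L.

Both q^N and q′ therefore belong to M ∩ J. Since Ω^N has at least four points, obstinacy gives

$$q^N=U(Pr^N;M\cap J)=q'.$$

This contradicts s > 0. ∎

## 7 A qualified apology for infomin

The mathematical findings of Gaifman and Vasudevan stand: infomin is deceptive in their sense. What our results change is the range of alternatives open to someone who is moved by their argument. On a space with at least three points, a continuous rival that gives up obstinacy is strongly deceptive. One that gives up minimization is open to a finite Dutch book. And any continuous general method other than infomin that retains (JC) and (IND) sometimes lowers the probability of an event under both answers to a question.

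There remain ways out. One can reject (IND), whose strength was criticized by Uffink (1995). This leaves Theorems 3.1 and 4.1 untouched. One can refuse to update on inequalities, or deny that the prior and the total constraint suffice to determine the agent's beliefs. Or one can keep an ordinary higher order probability and accept that arbitrarily similar reports may call for very different beliefs. An agent who accepts the framework of Sect. 1, together with continuity and coherence, must use a minimal change method.

One question is left open. Theorem 3.1 tests for deception with arbitrary random variables. Theorem 6.1 needs only events, but it obtains them by adjoining a lottery. We do not know whether, on a single fixed space, events alone suffice to force obstinacy.

## Appendix A

We prove Lemma 3.2. Suppose that U([a, b]) differs from both U([a, c]) and U([c, b]). Then a ≠ b and c is an interior point of the segment. By continuity, the supposition remains true if a, b and c are contracted slightly towards the uniform probability. So we may assume that [a, b] ⊆ Δ₊.

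Since n ≥ 3, there is a vector e parallel to Δ and independent of b − a. Give the point a + x(b − a) + ye the coordinates (x, y). For small δ > 0 the rectangle [0, 1] × [0, δ] lies in Δ₊. Cutting a convex polygon in this rectangle along a line is a question, because affine functions on the plane extend to Δ.

Let f(s, t) be the first coordinate of U([s, t] × {0}), and let c = (γ, 0). By (2.1) and our supposition, f(0, γ) < f(0, 1) < f(γ, 1). By continuity there are 0 < s < γ < t < 1 such that

$$f(0,t)<f(0,1)<f(s,1).\tag{A.1}$$

Define polygons Q₀ ⊇ Q₁ ⊇ ⋯, starting from Q₀ = [0, 1]², as follows.

- For odd j, cut Q_{j−1} along the line from (0, 0) to the point of its upper boundary with first coordinate t.
- For even j, cut it along the line from (1, 0) to the point of its upper boundary with first coordinate s.

Let Q_j be the closed part containing the base [0, 1] × {0}, and R_j the other closed part. The projection of Q_j on the first axis is [0, 1]. That of R_j is [0, t] for odd j and [s, 1] for even j.

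The polygon Q₂ is the triangle over the base with apex (s, s/t). Each later pair of cuts multiplies the height of the apex by

$$\frac{1-t}{1-s}\cdot\frac st<1 .$$

Hence we can fix k such that Q_k ⊆ [0, 1] × [0, 1/3].

Let T_δ(x, y) = (x, δy), and write

$$U(T_\delta Q_j)=(x_j,\delta y_j),\qquad U(T_\delta R_j)=(x_j',\delta y_j').$$

These numbers depend on δ, and y_j, y_j′ ∈ [0, 1]. By (2.1), for 1 ≤ j ≤ k there is θ_j ∈ [0, 1] such that

$$x_{j-1}-x_j=\theta_j(x_j'-x_j),\qquad y_{j-1}-y_j=\theta_j(y_j'-y_j).$$

As δ → 0, each flattened polygon converges to its projection on the first axis. By continuity, x_{j−1} and x_j tend to f(0, 1), while x_j′ tends to f(0, t) or f(s, 1). The first equation and (A.1) imply θ_j → 0. The second then implies y_{j−1} − y_j → 0. Since k is fixed and y_k ≤ 1/3,

$$\limsup_{\delta\to0}y_0\le\tfrac13 .$$

Now repeat the argument with all the polygons reflected by (x, y) ↦ (x, 1 − y). The square Q₀ and all the projections are unchanged, and the last polygon lies in [0, 1] × [2/3, 1]. We obtain

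$$\liminf_{\delta\to0}y_0\ge\tfrac23$$

for the same y₀. This is a contradiction. ∎

## Appendix B

We prove Lemma 3.3. Let d be the dimension of C. If d ≤ 1, take 𝒟_N = {C}. Otherwise choose coordinates x₁, …, x_d on the affine hull of C. Interiors will be taken in this hull. Enumerate as L₁, L₂, … all the flats of the form

$$\{x_i=\alpha,\ x_j=\beta\},\qquad i<j,\quad\alpha,\beta\in\mathbb Q.$$

**Claim.** If the interior of a d-dimensional constraint K ⊆ C meets such a flat L, then some hyperplane containing L cuts K into two d-dimensional constraints K′, K″ with h(U(K′)) = h(U(K″)) = h(U(K)).

*Proof* Put

$$K_\theta=K\cap\{(x_i-\alpha)\cos\theta+(x_j-\beta)\sin\theta\ge0\}.$$

The bounding hyperplane meets the interior of K. So K_θ is d-dimensional and, by (2.2), depends continuously on θ. The continuous function

$$\psi(\theta)=h(U(K_\theta))-h(U(K_{\theta+\pi}))$$

satisfies ψ(π) = −ψ(0), and hence has a zero. At this zero the two parts give h the same value. By (2.1), that value is h(U(K)). ∎

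Let 𝒟₀ = {C}. Obtain 𝒟_N from 𝒟_{N−1} by cutting, as in the Claim, each member whose interior meets L_N. Then (a) holds, and the interior of each member of 𝒟_N misses L₁, …, L_N.

For (b), suppose that K_N ∈ 𝒟_N converge along a subsequence to a convex set K of dimension at least 2. Some coordinate projection σ(x) = (x_i, x_j) maps K onto a plane set with non-empty interior. Choose a rational point (α, β) in that interior. The convex sets σ(K_N) converge to σ(K), so (α, β) is interior to σ(K_N) for all large N in the subsequence.

The interior of σ(K_N) is the image of the interior of K_N. Hence the interior of K_N meets the flat {x_i = α, x_j = β} for arbitrarily large N. This is impossible, since that flat is one of L₁, L₂, …. ∎

## References

Asplund, E. (1970). A monotone convergence theorem for sequences of nonlinear mappings. *Proceedings of Symposia in Pure Mathematics*, 18(1), 1–9.

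Billot, A., Gilboa, I., Samet, D., & Schmeidler, D. (2005). Probabilities as similarity-weighted frequencies. *Econometrica*, 73, 1125–1136.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 768–793.

Csiszár, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 19, 2032–2066.

Debreu, G. (1954). Representation of a preference ordering by a numerical function. In R. Thrall, C. Coombs, & R. Davis (Eds.), *Decision processes*. Wiley.

de Finetti, B. (1974). *Theory of probability*, Vol. 1. Wiley.

Dominiak, A., Kovach, M., & Tserenjigmid, G. (2025). Inertial updating with general information. arXiv:2502.00958.

Friedman, K., & Shimony, A. (1971). Jaynes's maximum entropy prescription and probability theory. *Journal of Statistical Physics*, 3, 381–384.

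Gaifman, H., & Vasudevan, A. (2012). Deceptive updating and minimal information methods. *Synthese*, 187, 147–178.

Grove, A., & Halpern, J. (1997). Probability update: Conditioning vs. cross-entropy. In *Proceedings of the 13th Conference on Uncertainty in Artificial Intelligence*.

Grünwald, P., & Halpern, J. (2003). Updating probabilities. *Journal of Artificial Intelligence Research*, 19, 243–278.

Hamze Bajgiran, H., & Owhadi, H. (2021). Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630.

Jaeger, M. (1998). Measure selection: Notions of rationality and representation independence. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*.

Kalai, E., & Megiddo, N. (1980). Path independent choices. *Econometrica*, 48, 781–784.

Lovász, L., & Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, 4, 359–412.

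Paris, J. (1994). *The uncertain reasoner's companion*. Cambridge University Press.

Paris, J., & Vencovská, A. (1990). A note on the inevitability of maximum entropy. *International Journal of Approximate Reasoning*, 4, 183–223.

Payne, L., & Weinberger, H. (1960). An optimal Poincaré inequality for convex domains. *Archive for Rational Mechanics and Analysis*, 5, 286–292.

Peters, H., & Wakker, P. (1991). Independence of irrelevant alternatives and revealed group preferences. *Econometrica*, 59, 1787–1801.

Regazzini, E. (1985). Finitely additive conditional probabilities. *Rendiconti del Seminario Matematico e Fisico di Milano*, 55, 69–89.

Seidenfeld, T. (1986). Entropy and uncertainty. *Philosophy of Science*, 53, 467–491.

Shore, J., & Johnson, R. (1980). Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. *IEEE Transactions on Information Theory*, 26, 26–37.

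Tikochinsky, Y., Tishby, N., & Levine, R. (1984). Consistent inference of probabilities for reproducible experiments. *Physical Review Letters*, 52, 1357–1360.

Trésor, R., van de Laar, T., & de Vries, B. (2026). Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551.

Uffink, J. (1995). Can the maximum entropy principle be explained as a consistency requirement? *Studies in History and Philosophy of Modern Physics*, 26, 223–261.

van Campenhout, J., & Cover, T. (1981). Maximum entropy and conditional probability. *IEEE Transactions on Information Theory*, 27, 483–489.

van Fraassen, B. (1981). A problem for relative information minimizers in probability kinematics. *British Journal for the Philosophy of Science*, 32, 375–379.
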